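\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Partial calmness for bilevel optimization problems with linear lower level and semiconcave objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mehlitz, Minchenko, and Zemkoho proved that a bilevel problem is partially calm if its lower level is a linear program whose parameter enters only the right-hand side. They asked whether this remains true for affinely perturbed costs and polyhedral upper level constraints. We show that it does for every semiconcave objective, in particular for every $C^{1,1}$ objective, and that it may fail for an objective of class $C^{1,\alpha}$ for all $\alpha<1$. The positive answer is part of an extension of their theorem to simultaneous perturbations of costs and right-hand side. For arbitrary affine coupling of these two, we characterize when partial calmness holds for all semiconcave objectives. Finally, if all lower level data, including the matrix, depend smoothly on the parameter, then almost every constant shift of the data yields partial calmness at all local minimizers of all semiconcave objectives.
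\end{abstract}

\noindent\textbf{Keywords:} Bilevel optimization, Exact penalization, Partial calmness, Semiconcavity

\noindent\textbf{MSC:} 49J53, 90C30, 90C31

\section{Introduction}\label{sec:intro}

The subject of this paper is the optimistic bilevel problem
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\}
\end{equation}
with a locally Lipschitz objective $F\colon\R^n\times\R^m\to\R$, a nonempty closed set $X\subset\R^n$, and a lower level which is linear in its own variable:
\begin{equation}\label{eq:LL}
	S(x):=\argmin_y\{c(x)^\top y\mid A(x)+B(x)y\le0\}.
\end{equation}
Here, $c\colon\R^n\to\R^m$, $A\colon\R^n\to\R^q$, and $B\colon\R^n\to\R^{q\times m}$ are continuous. Let $\varphi(x)$ be the optimal value in \eqref{eq:LL}, and let $G(x,y):=c(x)^\top y-\varphi(x)$ be the lower level optimality gap. Following \citet{YeZhu1995}, \eqref{eq:BPP} is called partially calm at a local minimizer if, for some $\kappa>0$, this point is also a local minimizer of
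\[
	\min_{x,y}\{F(x,y)+\kappa G(x,y)\mid x\in X,\ A(x)+B(x)y\le0\}.
\]
This is the usual hypothesis under which multiplier rules are derived from the value function reformulation of \eqref{eq:BPP}.

\citet{YeZhu1995} stated that partial calmness is automatic if the lower level is jointly linear in $(x,y)$, and \citet[Theorem~4.2]{DZ2013} claimed this for lower levels which are linear in $y$ only. \citet*{MMZ} refuted the latter claim. They also repaired the proof of the former and showed in their Theorem~4.1 that partial calmness holds whenever $c$ and $B$ are constant. At the end of their Section~4, they left open the case where $c$ is affine, $A$ and $B$ are constant, and $X$ is polyhedral, which is the setting of bilevel pricing.

For variable $c$ and $B$, sufficient conditions of constant rank type can be found in \citet[Theorem~4.6]{MMZ} and, in relaxed form, in \citet{MM2022}. They work through the error bound $\dist(y,S(x))\le\kappa G(x,y)$, which may fail already for affinely perturbed costs, see \citet[Example~3.9]{HS2011}. Such a bound also underlies the exactness of the gap penalty for strongly monotone lower levels in \citet{MZ1996} and \citet{Kalmoun2026}. Results which avoid it restrict the objective instead. Vertex arguments give exactness of complementarity penalties for \emph{global} minimizers of pricing problems, see \citet{LMS1998}, and of multi-affine functions on products of polytopes, see \citet{HuLiu2022}. Local exactness of such penalties is known under second-order sufficient or quadratic growth conditions, see \citet{RW2004} and \citet{Anitescu2005}. Concerning genericity, \citet{KYYZ2022} treat nonlinear lower levels with $n=1$. Their result addresses a weaker form of partial calmness, in which lower level stationarity is kept as a constraint.

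We use neither an error bound nor a growth condition. Instead, we assume that $F$ is semiconcave, as every function with a Lipschitz gradient is. Theorem~\ref{thm:main} contains \citet[Theorem~4.1]{MMZ} and allows the costs to vary as well. Together with Example~\ref{ex:log}, it settles the open question mentioned above. Theorem~\ref{thm:affine} gives a necessary and sufficient condition for general affine $c$ and $A$. Theorem~\ref{thm:generic} shows that the refuted claim for the full model \eqref{eq:LL} is true for almost all shifts of smooth data. This holds in all dimensions, and the exceptional set does not depend on the semiconcave objective.

Section~\ref{sec:notation} fixes notation and collects standard facts. Section~\ref{sec:gap} relates partial calmness to lower level multipliers and provides the penalization lemma behind our results. The theorems, and examples which delimit them, follow in Section~\ref{sec:results}. Section~\ref{sec:conclusions} concludes.

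\section{Notation}\label{sec:notation}

All norms are Euclidean. We write $e_i$ for the unit vectors, $\supp a$ for the set of indices of the nonzero entries of $a$, and $a_J$ and $B_J$ for the entries and rows with indices in $J$. Polyhedra are convex. If $N$ is a finite union of polyhedra and $\bar u\in N$, then $T_N(\bar u)$ is the tangent cone, so that $N$ and $\bar u+T_N(\bar u)$ agree near $\bar u$. We put $\Delta_\rho:=\{a\ge0\mid\sum_ia_i\le\rho\}$, the dimension being clear from the context.

A function $F$ is \emph{$L$-semiconcave} on a convex set if $F-\frac L2\norm{\cdot}^2$ is concave there. For a convex combination $z=\sum_j\theta_jz_j$ of points of this set, we then have
\begin{equation}\label{eq:jensen}
	F(z)\ge\sum\nolimits_j\theta_jF(z_j)-\frac L2\sum\nolimits_j\theta_j\norm{z_j-z}^2.
\end{equation}
We call $F$ \emph{locally semiconcave} if each point has a neighbourhood on which $F$ is $L$-semiconcave for some $L$. Examples are $C^{1,1}$ functions, concave functions, and finite sums and minima of these. Locally, such an $F$ is Lipschitz and is the infimum of quadratic functions with bounded coefficients. Hence its composition with a $C^2$ map is again locally semiconcave.

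We need two facts on polyhedra. First, by Carath\'eodory's theorem, for vectors $v_1,\dots,v_l$ there is $K>0$ such that every $d$ in the convex cone generated by them can be written as
\begin{equation}\label{eq:cara}
	d=\sum\nolimits_ia_iv_i,\qquad a\ge0,\qquad\sum\nolimits_ia_i\le K\norm d.
\end{equation}
If $N$ is a polyhedron and $v_1,\dots,v_l$ generate $T_N(\bar u)$, we call $u(a):=\bar u+\sum_ia_iv_i$ a \emph{conic parametrization} of $N$ at $\bar u$. Then $u(a)\in N$ for all small $a\ge0$, and each $u\in N$ equals $u(a)$ for some $a\ge0$ with $\norm a\le K\norm{u-\bar u}$. An affine function which is nonnegative on $N$ and zero at $\bar u$ becomes a linear form in $a$ with nonnegative coefficients.

Second, we use the lemma of \citet{Hoffman1952}. For each matrix $B$ there is $H>0$ such that, for all $b$, $y$, and $J$ with $b+By\le0$, the set $\{\eta\mid b+B\eta\le0,\ (b+B\eta)_J=0\}$ is either empty or contains a point $\eta$ with $\norm{\eta-y}\le H\sum_{j\in J}|(b+By)_j|$.

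\section{Partial calmness and the duality gap}\label{sec:gap}

We abbreviate $z=(x,y)$ and introduce
\begin{align*}
	s(z)&:=-A(x)-B(x)y,&\Lambda(x)&:=\{\lambda\ge0\mid c(x)+B(x)^\top\lambda=0\},\\
	M&:=\{z\mid x\in X,\ s(z)\ge0\},&Z&:=\{z\in M\mid G(z)=0\}.
\end{align*}
Thus, $Z$ is the feasible set of \eqref{eq:BPP}. Linear programming duality yields
\begin{equation}\label{eq:dual}
	\forall z\in M\colon\quad G(z)=\min\{\lambda^\top s(z)\mid\lambda\in\Lambda(x)\}\in[0,\infty],
\end{equation}
where $\min\varnothing=\infty$. The minimizers in \eqref{eq:dual} are the dual solutions of \eqref{eq:LL}.

The next definition is equivalent to the original one, see \citet[Proposition~3.3]{YeZhu1995} or \citet[Lemma~3.2]{MMZ}.

\begin{definition}
	Problem \eqref{eq:BPP} is \emph{partially calm} at a local minimizer $\bar z$ if there is $\kappa>0$ with $F(z)+\kappa G(z)\ge F(\bar z)$ for all $z\in M$ near $\bar z$.
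\end{definition}

If this property fails, there are points
\begin{equation}\label{eq:bad}
	z^k\in M\quad\text{with}\quad z^k\to\bar z\quad\text{and}\quad F(z^k)+kG(z^k)<F(\bar z).
\end{equation}
In particular, $G(z^k)\to0$. For a constant matrix, such sequences have convergent multipliers.

\begin{lemma}\label{lem:mult}
	Let $B$ be constant, and let $z^k\in M$ satisfy $z^k\to\bar z$ and $G(z^k)\to0$. Along a subsequence, there are $\lambda^k\in\Lambda(x^k)$ and $\bar\lambda\in\Lambda(\bar x)$ with
	\[
		G(z^k)=(\lambda^k)^\top s(z^k),\qquad\bar\lambda^\top s(\bar z)=0,\qquad\norm{\lambda^k-\bar\lambda}=O(\norm{c(x^k)-c(\bar x)}).
	\]
\end{lemma}
\begin{proof}
	Let $\lambda^k$ be a vertex of $\Lambda(x^k)$ attaining the minimum in \eqref{eq:dual}. Along a subsequence, $J:=\supp\lambda^k$ is constant. The rows of $B_J$ are linearly independent, so $\lambda^k=Rc(x^k)$ for a fixed matrix $R$. Put $\bar\lambda:=Rc(\bar x)$ and pass to the limit.
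\end{proof}

Given $\bar\lambda,\bar s\ge0$ with $\bar\lambda^\top\bar s=0$, we define the \emph{residual at $(\bar\lambda,\bar s)$} by
\[
	r(\lambda,s):=\sum_{j\colon\bar\lambda_j>0}s_j+\sum_{j\colon\bar s_j>0}\lambda_j+\sum_{j\colon\bar\lambda_j=\bar s_j=0}\lambda_js_j.
\]
It involves only those entries of $(\lambda,s)$ which vanish at $(\bar\lambda,\bar s)$. Comparing term by term, we find $K\ge1$ such that
\begin{equation}\label{eq:res}
	K^{-1}r(\lambda,s)\le\lambda^\top s\le Kr(\lambda,s)\quad\text{for all }(\lambda,s)\ge0\text{ near }(\bar\lambda,\bar s).
\end{equation}

The following lemma takes the place of an error bound. Its proof uses the mass shifting argument of \citet{MS1965}.

\begin{lemma}\label{lem:shift}
	Let $\psi(a):=\sum_i\beta_ia_i+\sum_{i<j}\beta_{ij}a_ia_j$, where each coefficient is either zero or at least $\gamma>0$. Let $\Phi\colon\Delta_\rho\to\R$ be $L$-Lipschitz and $L$-semiconcave, and assume that $\Phi(a)\ge0$ whenever $\psi(a)=0$. Then $\Phi+(L/\gamma)\psi\ge0$ on $\Delta_\rho$.
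\end{lemma}
\begin{proof}
	Put $\Theta:=\Phi+(L/\gamma)\psi$. If the claim is false, choose $a\in\Delta_\rho$ with $\Theta(a)<0$ and with as few nonzero entries as possible. Then $\psi(a)>0$.

	Suppose that $\beta_ia_i>0$ for some $i$. Replacing $a_i$ by zero raises $\Phi$ by at most $La_i$ and lowers $\psi$ by at least $\gamma a_i$. Thus $\Theta$ stays negative, contrary to the choice of $a$.

	Hence $\beta_{ij}a_ia_j>0$ for some $i<j$. The points $a(t):=a+t(e_i-e_j)$, $t\in[-a_i,a_j]$, lie in $\Delta_\rho$. The function $\Phi(a(t))-Lt^2$ is concave, and $\psi(a(t))$ is a quadratic polynomial with leading coefficient $-\beta_{ij}\le-\gamma$. So $\Theta(a(t))$ is concave, and it is therefore negative at an endpoint of the interval. There, $a(t)$ has fewer nonzero entries than $a$, which is again a contradiction.
\end{proof}

\section{Partial calmness and linear lower level problems with variable costs}\label{sec:results}

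We treat three settings in turn.
\begin{itemize}
	\item \emph{Separate parameters.} We have $x=(p,w)$ and $X=P\times W$, where $P$ is a polyhedron and $W$ is closed, and
	\begin{equation}\label{eq:sep}
		S(p,w)=\argmin_y\{(Cp+c_0)^\top y\mid A(w)+By\le0\}
	\end{equation}
	with constant $C$, $c_0$, $B$ and continuous $A$.
	\item \emph{Affine data.} The set $X$ is a polyhedron, $c$ and $A$ are affine, and $B$ is constant.
	\item \emph{Smooth data.} The maps $c$, $A$, $B$ are of class $C^\infty$, and $X=\pi(\mathcal N)$ for a proper $C^\infty$ map $\pi\colon\mathcal N\to\R^n$ on a manifold $\mathcal N$ without boundary.
\end{itemize}

\begin{theorem}\label{thm:main}
	In the setting of separate parameters, let $\bar z=(\bar p,\bar w,\bar y)$ be a local minimizer of \eqref{eq:BPP}.
	\begin{itemize}
		\item[(a)] Assume that, for some $L$ and all $(w,y)$ near $(\bar w,\bar y)$, the function $F(\cdot,w,y)$ is $L$-semiconcave on a fixed ball around $\bar p$. Then there is $\kappa>0$ such that all $z\in M$ near $\bar z$ with $G(z)<\infty$ satisfy
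		\begin{equation}\label{eq:est}
			F(z)+\kappa\Bigl(G(z)+\min\bigl\{G(z)^{2/3},\,(\norm{p-\bar p}\,G(z))^{1/2}\bigr\}\Bigr)\ge F(\bar z).
		\end{equation}
		\item[(b)] Let $F$ be locally semiconcave. Then \eqref{eq:BPP} is partially calm at $\bar z$ in each of the following cases:
		\begin{itemize}
			\item[(i)] $W$ is a polyhedron and $A$ is affine;
			\item[(ii)] the rows of $B_I$ are linearly independent, where $I:=\{j\mid s_j(\bar z)=0\}$.
		\end{itemize}
	\end{itemize}
\end{theorem}
\begin{proof}
	We argue by contradiction. In (a), take $z^k\in M$ with $z^k\to\bar z$ violating \eqref{eq:est} for $\kappa=k$. In (b), take $z^k$ as in \eqref{eq:bad}. In both cases $G_k:=G(z^k)\to0$, so Lemma~\ref{lem:mult} provides $\lambda^k$ and $\bar\lambda$. Let
	\[
		(p(a),\lambda(a))=(\bar p,\bar\lambda)+\sum_{i=1}^la_i(u_i,\mu_i)
	\]
	be a conic parametrization of the polyhedron $\{(p,\lambda)\mid p\in P,\ \lambda\ge0,\ Cp+c_0+B^\top\lambda=0\}$. Then
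	\begin{equation}\label{eq:ak}
		(p^k,\lambda^k)=(p(a^k),\lambda(a^k)),\qquad a^k\ge0,\qquad\norm{a^k}=O(\norm{p^k-\bar p}).
	\end{equation}

	\emph{Proof of (a).} After passing to a subsequence and discarding unused generators, we may assume that all entries of all $a^k$ are positive, where $l=0$ is allowed. Define
	\[
		J_0:=\supp\bar\lambda,\qquad J_i:=\supp\mu_i\setminus J_0\quad(i\ge1),\qquad g_i^k:=\sum_{j\in J_i}s_j(z^k)\quad(i\ge0).
	\]
	The entries of $\mu_i$ outside $J_0$ are nonnegative. Hence, for some $\gamma>0$ and all large $k$,
	\begin{equation}\label{eq:Gk}
		\supp\lambda^k=J_0\cup\dots\cup J_l,\qquad G_k\ge\gamma\Bigl(g_0^k+\sum_{i=1}^la_i^kg_i^k\Bigr).
	\end{equation}
	Each sequence $(g_i^k)_k$ converges, and $g_0^k\to0$. Let $E:=\{i\ge1\mid g_i^k\to0\}$, and let $\hat a^k$ arise from $a^k$ by setting the entries outside $E$ to zero. By \eqref{eq:Gk}, $\norm{a^k-\hat a^k}=O(G_k)$.

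	Consider a small $a\ge0$ with $\supp a\subset E$, and put $J(a):=J_0\cup\bigcup_{i\in\supp a}J_i$. We have $\supp\lambda(a)\subset J(a)\subset\supp\lambda^k$. The set $S(x^k)$ is nonempty since $G_k<\infty$, and its elements satisfy the constraints from $\supp\lambda^k$ with equality. Hoffman's lemma therefore gives a point $\eta$ with $A(w^k)+B\eta\le0$, with equality on $J(a)$, and with
	\[
		\norm{\eta-y^k}\le H\Bigl(g_0^k+\sum_{i\in\supp a}g_i^k\Bigr).
	\]
	Using $\lambda(a)$ in \eqref{eq:dual}, we see that $(p(a),w^k,\eta)\in Z$. Moreover, $\eta\to\bar y$ as $k\to\infty$, uniformly in $a$. Put $\Phi_k(a):=F(p(a),w^k,y^k)-F(\bar z)$. By local optimality of $\bar z$ and our assumptions on $F$, there are $\rho,K>0$ such that, for all large $k$, the function $\Phi_k$ is $K$-Lipschitz and $K$-semiconcave on $\Delta_\rho$ and
	\begin{equation}\label{eq:jump}
		\Phi_k(a)\ge-K\Bigl(g_0^k+\sum_{i\in\supp a}g_i^k\Bigr)\quad\text{for all }a\in\Delta_\rho\text{ with }\supp a\subset E.
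	\end{equation}

	Fix a large $k$, write $g_i:=g_i^k$, and let $E':=\{i\in E\mid a_i^k<\sqrt{g_i}\}$. The box
	\[
		\{a\mid0\le a_i\le\sqrt{g_i}\text{ for }i\in E',\ a_i=\hat a_i^k\text{ for }i\notin E'\}
	\]
	contains $\hat a^k$ and lies in $\Delta_\rho$. On this box, the function
	\[
		a\mapsto\Phi_k(a)+Kg_0+K\sum_{i\in E\setminus E'}g_i+K\sum_{i\in E'}a_i(2\sqrt{g_i}-a_i)
	\]
	is concave. By \eqref{eq:jump}, it is nonnegative at the vertices, and hence at $\hat a^k$. This gives
	\[
		\Phi_k(\hat a^k)\ge-Kg_0-2K\sum_{i\in E}\min\{g_i,a_i^k\sqrt{g_i}\}.
	\]
	For $\alpha,g\ge0$, we have
	\[
		\min\{g,\alpha\sqrt g\}\le g^{1/3}(\alpha\sqrt g)^{2/3}=(\alpha g)^{2/3},\qquad\min\{g,\alpha\sqrt g\}\le(\alpha\cdot\alpha g)^{1/2}.
	\]
	We combine these estimates with \eqref{eq:ak}, \eqref{eq:Gk}, and $\Phi_k(a^k)\ge\Phi_k(\hat a^k)-O(G_k)$. Since $\Phi_k(a^k)=F(z^k)-F(\bar z)$, it follows that $z^k$ satisfies \eqref{eq:est} with a constant $\kappa$ independent of $k$. This contradicts the choice of $z^k$.

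	\emph{Proof of (b).} We also parametrize the primal variables, by affine maps $b\mapsto(w^k(b),y^k(b))$. In case (i), we use for all $k$ the same conic parametrization of $\{(w,y)\mid w\in W,\ A(w)+By\le0\}$ at $(\bar w,\bar y)$. In case (ii), we take a right inverse $R$ of $B_I$ and put
	\[
		w^k(b):=w^k,\qquad y^k(b):=y^k+R(s_I(z^k)-b),
	\]
	so that the slacks with indices in $I$ equal $b$. The other slacks remain positive for small $b$ and large $k$.

	In both cases, the maps $z^k(a,b):=(p(a),w^k(b),y^k(b))$ have a linear part independent of $k$, and $z^k(0,0)\to\bar z$. Further, $z^k=z^k(a^k,b^k)$ for some $b^k\ge0$ with $b^k\to0$. For small $\rho$, large $k$, and $(a,b)\in\Delta_\rho$, the point $z^k(a,b)$ belongs to $M$, and $\lambda(a)$ is dual feasible for it.

	Let $r$ be the residual at $(\bar\lambda,s(\bar z))$, and put $\psi(a,b):=r(\lambda(a),s(z^k(a,b)))$. The multipliers occurring in $r$ are linear forms in $a$, and the slacks occurring in $r$ are linear forms in $b$. Their coefficients are nonnegative and independent of $k$. So $\psi$ does not depend on $k$, contains no squares, and has the form required in Lemma~\ref{lem:shift}. If $\psi(a,b)=0$, then $z^k(a,b)\in Z$ by \eqref{eq:dual} and \eqref{eq:res}. After decreasing $\rho$, we can thus apply the lemma to $F(z^k(\cdot))-F(\bar z)$, with constants independent of $k$. Together with \eqref{eq:res}, this yields
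	\[
		F(z^k)-F(\bar z)\ge-K_1\psi(a^k,b^k)\ge-K_2G_k
	\]
	for fixed $K_1,K_2$ and all large $k$, which contradicts \eqref{eq:bad}.
\end{proof}

\begin{remark}
	If there is no variable $p$, the assumption in (a) is void and the minimum in \eqref{eq:est} vanishes. We then obtain partial calmness for closed $X$, continuous $A$, and locally Lipschitz $F$, which is \citet[Theorem~4.1]{MMZ} in full generality.
\end{remark}

\begin{remark}
	If there is no variable $w$, then (b)(i) answers the question of \citet{MMZ} affirmatively for all locally semiconcave $F$. No compactness, constraint qualification, or nondegeneracy is needed. The set $X$ may also be a finite union of polyhedra, since the pieces can be treated one at a time. In particular, pricing problems with a polyhedral set of tolls, a linear follower's problem, and bilinear revenue are partially calm at all their local minimizers.
\end{remark}

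For slightly less regular objectives, the answer to the same question is negative.

\begin{example}\label{ex:log}
	Let $X:=\R$, $S(x):=\argmin_y\{xy\mid0\le y\le1\}$, and
	\[
		F(x,y):=xy\ln(x^2+y^2),\qquad F(0,0):=0.
	\]
	The function $F$ is $C^1$, and its second derivatives are $O(|\ln\norm z|)$ near the origin. So $\nabla F$ is locally H\"older continuous with every exponent $\alpha<1$. Feasible points with $y<1$ satisfy $xy=0$, so the origin is a local minimizer. However, for every $\kappa$ and all small $t>0$,
	\[
		F(t,t)+\kappa G(t,t)=t^2(\ln(2t^2)+\kappa)<0.
	\]
	Hence partial calmness fails. In particular, Theorem~\ref{thm:main}(b) cannot be derived from any condition which, like the error bound from Section~\ref{sec:intro}, yields partial calmness for all Lipschitz objectives.
\end{example}

The next example shows that (a) is sharp and that (b) needs an assumption such as (i) or (ii).

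\begin{example}\label{ex:sharp}
	Let $P:=[0,\infty)$, $W:=\R$, and
	\[
		S(p,w):=\argmin_y\{py\mid0\le y\le w^2\},\qquad F(p,w,y):=(p-w)^2-y.
	\]
	At a feasible point, we have $y=0$, or $p=0$ and $y\le w^2$. Thus $F\ge0$ on $Z$, and the origin is a global minimizer. At $(t,t,t^2)\in M$ with $t>0$, we find $F=-t^2$ and $G=t^3$, and both terms of the minimum in \eqref{eq:est} equal $t^2$. So partial calmness fails, and neither of the exponents $2/3$ and $1/2$ can be increased, even for a convex quadratic objective.
\end{example}

We turn to affine data, where one parameter may move both the costs and the right-hand side. Here, even a linear objective can cause failure.

\begin{example}\label{ex:coupled}
	Let $X:=[0,\infty)$, $S(x):=\argmin_y\{xy\mid0\le y\le x\}$, and $F(x,y):=-y$. Since $S(x)=\{0\}$ on $X$, the origin is a global minimizer. Yet $F(t,t)+\kappa G(t,t)=-t+\kappa t^2<0$ for small $t>0$.
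\end{example}

For affine data, every failure with a semiconcave objective can be detected by a linear one. To state this, we define for $z\in Z$ the cone
\[
	\mathcal C(z):=\{d\mid z+\tau d\in M\text{ for small }\tau>0,\ G(z+\tau d)=o(\tau)\text{ as }\tau\downarrow0\}.
\]
Condition (c) below is of Guignard type. Related tangential conditions were used by \citet{Ye2006} to derive first-order optimality conditions. Here, such a condition turns out to give exact penalization.

\begin{theorem}\label{thm:affine}
	For affine data, the following statements are equivalent.
	\begin{itemize}
		\item[(a)] For each locally semiconcave $F$, \eqref{eq:BPP} is partially calm at all local minimizers.
		\item[(b)] For each linear $F$, \eqref{eq:BPP} is partially calm at all local minimizers.
		\item[(c)] $\mathcal C(z)\subset\conv T_Z(z)$ holds for all $z\in Z$.
	\end{itemize}
\end{theorem}
\begin{proof}
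	The set $N:=\{(z,\lambda)\mid z\in M,\ \lambda\in\Lambda(x)\}$ is a polyhedron. By \eqref{eq:dual}, $Z$ is the projection of a union of faces of $N$, so it is a finite union of polyhedra. We describe these by inequalities $\ell(z)\le0$, with $\ell$ taken from a finite family $\mathcal L$ of affine functions.

	Clearly, (a) implies (b). If (c) fails, take $d\in\mathcal C(z)\setminus\conv T_Z(z)$. The cone $\conv T_Z(z)$ is finitely generated and hence closed. So there is a linear $F$ with $F\ge0$ on $T_Z(z)$ and $F(d)<0$. Then $z$ is a local minimizer, but $F(z+\tau d)+\kappa G(z+\tau d)<F(z)$ for each $\kappa$ and small $\tau>0$. Thus (b) implies (c).

	Now assume (c), let $F$ be locally semiconcave, and suppose that \eqref{eq:bad} holds at a local minimizer $\bar z$. Take $\lambda^k\to\bar\lambda$ from Lemma~\ref{lem:mult} and a conic parametrization $(z(a),\lambda(a))$ of $N$ at $(\bar z,\bar\lambda)$. The residual at $(\bar\lambda,s(\bar z))$ can be written as
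	\[
		r(\lambda(a),s(z(a)))=\psi(a)+\chi(a),\qquad\chi(a)=\sum\nolimits_ih_ia_i^2,
	\]
	with $\psi$ as in Lemma~\ref{lem:shift} and $h_i\ge0$. By \eqref{eq:dual} and \eqref{eq:res},
	\begin{equation}\label{eq:upper}
		G(z(a))\le K(\psi(a)+\chi(a))\quad\text{for small }a\ge0.
	\end{equation}
	We claim that there are $\kappa_0,\rho>0$ such that
	\begin{equation}\label{eq:claim}
		\Phi(a):=F(z(a))-F(\bar z)+\kappa_0\chi(a)\ge0\quad\text{for all }a\in\Delta_\rho\text{ with }\psi(a)=0.
	\end{equation}
	Given this, Lemma~\ref{lem:shift} yields $F(z(a))-F(\bar z)\ge-\kappa_1(\psi(a)+\chi(a))$ for some $\kappa_1$ and all small $a\ge0$. We evaluate this at parameters of $(z^k,\lambda^k)$ tending to zero and use \eqref{eq:res}. The result contradicts \eqref{eq:bad}.

	It remains to prove \eqref{eq:claim}. If it is false, there are $a^k\ge0$ with $a^k\to0$, $\psi(a^k)=0$, and
	\begin{equation}\label{eq:bad2}
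		F(z(a^k))+kt_k^2<F(\bar z),\qquad\text{where }t_k:=\chi(a^k)^{1/2}.
	\end{equation}
	For large $k$, we have $t_k>0$, since otherwise $z(a^k)\in Z$ by \eqref{eq:upper}. Consider the finitely many linear forms $a\mapsto a_i$ and $a\mapsto\ell(z(a))$, where $\ell\in\mathcal L$ and $\ell(\bar z)=0$. Along a subsequence, for each such form $\omega$, the quotient $\omega(a^k)/t_k$ is bounded, tends to $+\infty$, or tends to $-\infty$. Let $\hat a^k$ be the orthogonal projection of $a^k$ onto the common kernel of the forms with bounded quotient. Then $\norm{\hat a^k-a^k}=O(t_k)$, so the other forms still satisfy $\omega(\hat a^k)/t_k\to\pm\infty$.

	Applying this to the coordinate forms, we get $\hat a^k\ge0$ and $\supp\hat a^k\subset\supp a^k$ for large $k$. Also, $\hat a_i^k=0$ whenever $h_i>0$, because then $a_i^k=O(t_k)$. Consequently, for $\tau\in[0,1]$,
	\[
		\psi(\hat a^k+\tau(a^k-\hat a^k))=0,\qquad\chi(\hat a^k+\tau(a^k-\hat a^k))=\tau^2t_k^2.
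	\]
	By \eqref{eq:upper}, $\hat z^k:=z(\hat a^k)$ belongs to $Z$, and $d^k:=z(a^k)-\hat z^k$ belongs to $\mathcal C(\hat z^k)$. We have $\hat z^k\to\bar z$ and $\norm{d^k}=O(t_k)$. Further, $d^k\ne0$ for large $k$ by \eqref{eq:bad2}.

	Each $\ell\in\mathcal L$ either vanishes at all $\hat z^k$, or $\ell(\hat z^k)/t_k$ tends to $+\infty$ or to $-\infty$. This includes those with $\ell(\bar z)\ne0$, as $t_k\to0$. Therefore $T:=T_Z(\hat z^k)$ is the same cone for all large $k$, and for each $\sigma>0$ we eventually have
	\[
		\hat z^k+v\in Z\quad\text{for all }v\in T\text{ with }\norm v\le\sigma t_k.
	\]
	Fix finitely many $v_j\in T$ which generate $\conv T$. By (c) and \eqref{eq:cara}, $d^k=\sum_jb_j^kv_j$ with $b_j^k\ge0$ and $0<\delta_k:=\sum_jb_j^k=O(t_k)$. So $z(a^k)$ is a convex combination of the points $\hat z^k+\delta_kv_j$. For large $k$, these points lie in $Z$ and within distance $O(t_k)$ of $z(a^k)$. Local optimality of $\bar z$ and \eqref{eq:jensen} give $F(z(a^k))\ge F(\bar z)-O(t_k^2)$, contradicting \eqref{eq:bad2}.
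\end{proof}

Finally, we consider smooth data, so that the matrix may vary too. The assumption $X=\pi(\mathcal N)$ is mild. By the uniformization theorem, every closed subanalytic set is the image of a real analytic manifold under a proper analytic map, see \citet[Theorem~0.1]{BM1988}. This covers all closed semialgebraic sets, however singular. The assumption also holds for $X=\{x\mid h(x)\le0\}$ if $h$ is $C^\infty$ and the active gradients are linearly independent on $X$: take $\mathcal N:=\{(x,t)\mid h_i(x)+t_i^2=0\ \forall i\}$ and $\pi(x,t):=x$.

Since multipliers may now be unbounded, we use them in Fritz John form. For $\zeta=(\xi,y,\nu_0,\nu,s)\in\mathcal N\times\R^m\times\R\times\R^q\times\R^q$ and $x=\pi(\xi)$, put
\[
	\Psi(\zeta):=\bigl(A(x)+B(x)y+s,\ \nu_0c(x)+B(x)^\top\nu\bigr).
\]
We call a zero $\bar\zeta$ of $\Psi$ \emph{regular} if the derivative of $\Psi$ at $\bar\zeta$ with respect to $\xi$, $y$, and those entries of $(\nu_0,\nu,s)$ which are nonzero at $\bar\zeta$ is surjective. This is a version of the linear independence condition for complementarity constraints. It does not involve $F$.

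\begin{lemma}\label{lem:regular}
	For smooth data and locally semiconcave $F$, let $\bar z$ be a local minimizer of \eqref{eq:BPP}. Assume that each zero $(\bar\xi,\bar y,\bar\nu_0,\bar\nu,s(\bar z))$ of $\Psi$ with
	\[
		\pi(\bar\xi)=\bar x,\qquad0\ne(\bar\nu_0,\bar\nu)\ge0,\qquad\bar\nu^\top s(\bar z)=0
	\]
	is regular. Then \eqref{eq:BPP} is partially calm at $\bar z$. If $B$ is constant, only zeros with $\bar\nu_0>0$ need to be considered.
\end{lemma}
\begin{proof}
	Suppose that \eqref{eq:bad} holds. Let $\lambda^k$ attain the minimum in \eqref{eq:dual} at $z^k$. If $B$ is constant, choose $\lambda^k$ as in Lemma~\ref{lem:mult}. Put $(\nu_0^k,\nu^k):=(1,\lambda^k)/\norm{(1,\lambda^k)}$ and pick $\xi^k\in\pi^{-1}(x^k)$. Then
	\begin{equation}\label{eq:FJ}
		\nu_0^k>0,\qquad(\nu^k)^\top s(z^k)=\nu_0^kG(z^k)\le G(z^k).
	\end{equation}
	As $\pi$ is proper, a subsequence of the zeros $\zeta^k:=(\xi^k,y^k,\nu_0^k,\nu^k,s(z^k))$ of $\Psi$ converges to a zero $\bar\zeta$ of the kind described in the lemma. If $B$ is constant, then $\bar\nu_0>0$. So $\bar\zeta$ is regular.

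	Regularity means that $\Psi$, together with those entries of $(\nu_0,\nu,s)$ which vanish at $\bar\zeta$, forms a submersion at $\bar\zeta$. Hence $\Psi^{-1}(0)$ is a manifold near $\bar\zeta$, and these entries can be completed to local coordinates $(a,t)$ on it, centred at $\bar\zeta$. Here, $a$ consists of the entries of $(\nu,s)$ which vanish at $\bar\zeta$, and $\nu_0$ is one of the entries of $t$ if $\bar\nu_0=0$. Let $z(a,t)$ be the point $(\pi(\xi),y)$ belonging to $(a,t)$, and let $(a^k,t^k)\to0$ be the coordinates of $\zeta^k$.

	For small $\rho$, large $k$, and $a\in\Delta_\rho$, the point with coordinates $(a,t^k)$ satisfies $\nu\ge0$, $s\ge0$, and $\nu_0>0$. Indeed, entries which are positive at $\bar\zeta$ stay positive, and $\nu_0=\nu_0^k$ if $\bar\nu_0=0$. Thus $z(a,t^k)\in M$, and $\nu/\nu_0$ is dual feasible for this point. The residual $\psi(a):=r(\nu,s)$ at $(\bar\nu,s(\bar z))$ depends on $a$ only and has the form required in Lemma~\ref{lem:shift}. If it vanishes, then $z(a,t^k)\in Z$.

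	The function $F(z(\cdot,\cdot))$ is Lipschitz and semiconcave near the origin. After decreasing $\rho$, we can therefore apply Lemma~\ref{lem:shift} to $F(z(\cdot,t^k))-F(\bar z)$, with constants independent of $k$. By \eqref{eq:res} and \eqref{eq:FJ},
	\[
		F(z^k)-F(\bar z)\ge-K_1\psi(a^k)\ge-K_2G(z^k)
	\]
	for fixed $K_1,K_2$ and all large $k$. This contradicts \eqref{eq:bad}.
\end{proof}

Linear independence conditions of this kind are known to be generic, see \citet{SS2001} and, for reformulations of bilevel problems, \citet{BS2013}. We use the same transversality argument. Its consequence for partial calmness comes from Lemma~\ref{lem:regular}.

\begin{theorem}\label{thm:generic}
	For smooth data, there is a Lebesgue null set $\mathcal E\subset\R^m\times\R^q\times\R^{q\times m}$ with the following property. If $\theta=(\tilde c,\tilde A,\tilde B)\notin\mathcal E$, then problem \eqref{eq:BPP} with the lower level
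	\[
		\min_y\{(c(x)+\tilde c)^\top y\mid A(x)+\tilde A+(B(x)+\tilde B)y\le0\}
	\]
	is partially calm at every local minimizer, for every locally semiconcave $F$. If $B$ is constant, the same holds with $\tilde B=0$ for almost every $(\tilde c,\tilde A)$.
\end{theorem}
\begin{proof}
	Let $\Psi_\theta$ be the map $\Psi$ for the shifted data. Fix a support for $(\nu_0,\nu,s)$ such that $(\nu_0,\nu)\ne0$, and let $\Sigma$ be the manifold of all $\zeta$ with exactly this support. It is $\sigma$-compact because $\pi$ is proper. For $\zeta\in\Sigma$, the derivative of $\Psi_\theta(\zeta)$ with respect to $\theta$ is
	\[
		(\delta c,\delta A,\delta B)\mapsto(\delta A+\delta B\,y,\ \nu_0\,\delta c+\delta B^\top\nu),
	\]
	which is surjective. So $(\zeta,\theta)\mapsto\Psi_\theta(\zeta)$ is a $C^\infty$ submersion for $\zeta\in\Sigma$. By the parametric transversality theorem, see \citet[Chapter~2, \S3]{GP1974}, zero is then a regular value of $\Psi_\theta|_\Sigma$ for almost every $\theta$. This says precisely that all zeros of $\Psi_\theta$ in $\Sigma$ are regular. Let $\mathcal E$ be the union of the exceptional sets of the finitely many supports, and apply Lemma~\ref{lem:regular}.

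	If $B$ is constant, only supports with $\nu_0\ne0$ are needed. For these, the above derivative is surjective already with $\delta B=0$.
\end{proof}

\begin{remark}
	The counterexamples in \citet[Examples~4.5, 4.8, and~4.9]{MMZ} have polynomial data and semialgebraic $X$. By Theorem~\ref{thm:generic}, almost every shift of their lower level data restores partial calmness, whichever $C^{1,1}$ objective is chosen afterwards. In contrast, Example~\ref{ex:log} persists under all small shifts. The costs become $x+\tilde c$, the feasible set becomes an interval $[y_-,y_+]$ with $y_-<y_+$, and $F(x+\tilde c,y-y_-)$ is again a counterexample. Hence Theorem~\ref{thm:generic} is false for $C^{1,\alpha}$ objectives with $\alpha<1$, and the error bound from Section~\ref{sec:intro} is not generic.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For lower level problems which are linear in their own variable, partial calmness depends on the regularity of the upper level objective. With affinely perturbed costs and polyhedral $X$, it always holds for $C^{1,1}$ objectives and may fail in every lower H\"older class. Independent affine perturbations of the right-hand side preserve it, while independent continuous ones lead to the sharp estimate \eqref{eq:est}. For coupled affine perturbations, linear objectives decide whether it holds for all semiconcave ones. For general smooth data, it holds after almost every constant shift. Such shifts do not preserve equations written as pairs of inequalities, whereas Theorem~\ref{thm:main}(a), Theorem~\ref{thm:main}(b)(i), and Theorem~\ref{thm:affine} cover these constraints as they stand.

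\end{document}
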